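\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Rot}{\operatorname{Rot}}
\newcommand{\pend}{\hfill{\small$\blacksquare$}}

\begin{document}

\title{Adaptive Control of Robot Manipulators With Uncertain Geometry: Cryptographic Hardness and the Role of Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the tracking performance that a computationally feasible adaptive controller can guarantee when the angular geometry of a manipulator is uncertain. We consider sampled control of an $n$-joint revolute arm that follows a prescribed joint path while a calibrated wrist holds the tool orientation, which is measured with worst-case error $\delta$. With unlimited computation, the cumulative squared error above the noise level is at most that of $O(n\log(n/\delta))$ worst-case samples of nonadaptive control. We prove that no polynomial-time controller has a polynomial guarantee of this kind, provided that pseudorandom functions of logarithmic depth exist. On every long arm whose consecutive axes are uniformly nonparallel, there are small joint offsets and tasks of arbitrary polynomial length for which such a controller improves on nonadaptive control by at most a constant factor. On the other hand, $n$ probing motions of amplitude $O(n\delta^{1-1/D})$, for any fixed $D\ge2$, restore a polynomial guarantee in polynomial time, apart from their own cost. Finally, for a scalar task with uncertain offsets and length scale, we show without any complexity assumption that a nonredundant gradient-type law needs $2^n$ parameters to converge on all trajectories.
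\end{abstract}

\section{Introduction}

A main attraction of adaptive robot control is that tracking needs no excitation. This was established for uncertain dynamics in \cite{SL}, and related results for uncertain kinematics followed in \cite{CLS,Dixon}. Wang \cite{Wang} separated the kinematic and dynamic loops, so that kinematic adaptation can run on top of an industrial joint servo (see also \cite{Mod}). He also raised the question of guaranteeing accuracy and transient response without conservative gains, and answered it in the sense of certainty equivalence.

These designs use a model that is linear in the unknown parameters. Such a model is small if only lengths are uncertain. If angles are uncertain, even just the zero positions of the encoders, it generally has on the order of $3^n$ parameters for $n$ joints. Marcucci et al. \cite{Marcucci} adapt lumped nonlinear functions of the geometry. Marinho and Adorno \cite{MA} adapt the physical parameters and prove that the estimated task error does not increase. Ortega et al. \cite{Ortega} avoid overparameterization under monotonicity and excitation conditions. These results leave open whether a controller of polynomial complexity can give a true performance guarantee on arbitrary trajectories.

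To see the difficulty, consider an arm whose second half undoes the rotation of its first half. The two halves can move together without turning the tool, so this motion tells an orientation sensor nothing. If the middle joint then moves, the tool turns about an axis determined by the whole first half, and the controller must anticipate that axis. We show that its direction can be a pseudorandom function of the posture, with the encoder offsets as the secret key.

The results, for the sampled orientation task of Sec.~II unless stated otherwise, are as follows.
\begin{enumerate}
\item For completely unknown geometry, a controller that never leaves the prescribed joint path has a transient cost nearly linear in $n$, but uses exponential time (Theorem 1). A second controller uses polynomial time and $n$ small probing motions (Theorem 2).
\item Under a standard cryptographic assumption, on every long arm with uniformly nonparallel consecutive axes, there are offsets and tasks for which every polynomial-time controller must either probe or keep making errors comparable to the motion per sample (Theorem 3). For smaller tolerances and suitable sensor resolution, probing itself costs too much, and no polynomial-time controller approximates the best tracking cost within any polynomial factor (Corollary 1). This is the main result.
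\item For gradient-type adaptation on a scalar task with uncertain offsets and length scale, the obstruction is unconditional and already appears for short arms. If the regressors are linearly independent, at least $2^n$ parameters are needed, however nonlinearly they enter the model (Theorem 4).
\end{enumerate}

In dual control \cite{Feldbaum}, probing supplies missing information. Here the unperturbed motion already supplies enough information, and probing is needed to make it computationally accessible. Gaps between information and computation are known in learning \cite{KV} and reinforcement learning \cite{Kane}; we know of none for adaptive manipulator control. Our reduction uses Barrington's commutator construction \cite{Barrington}, which was carried over to rotations in \cite{AMP}. The additional work is to realize it with small offsets on an arbitrary arm, and to prevent both the motion between postures and the controller's own deviations from revealing the key.

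\section{Kinematics and Control Problem}

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The rotation by $\phi$ about a unit vector $u$ is $\Rot(u,\phi)$. The rotations about the first and third coordinate axes are $X(\phi)$ and $Z(\phi)$.

The nominal orientation of the last link of an arm with $n$ revolute joints is
\begin{equation}
\bar R(q)=A_0Z(q_1)A_1\cdots Z(q_n)A_n,\qquad A_j\in SO(3).
\end{equation}
The angles between consecutive axes are the twist angles. The true orientation $R(q)$ has the same form with unknown constant rotations. The mildest case is that of joint offsets of tolerance $r$,
\begin{equation}\label{offset}
R(q)=\bar R(q+c),\qquad |c_j|\le r .
\end{equation}
Link lengths play no role here, and joint limits and collisions are ignored. Two elementary properties will be used.

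\emph{Property 1:} If $u_1,\dots,u_n$ are the axis directions at a posture $q^0$, then
\begin{equation}\label{poe}
R(q)=\Rot(u_1,q_1-q_1^0)\cdots\Rot(u_n,q_n-q_n^0)R(q^0).
\end{equation}
Here $\Rot(u,\phi)=I+\sin\phi\,[u]+(1-\cos\phi)[u]^2$, where $[u]$ is the cross-product matrix, and $\|\Rot(u,\phi)-\Rot(u',\phi)\|\le2|u-u'|$.

\emph{Property 2:} Every second partial derivative of $\bar R$ has norm at most one. Hence
\begin{equation}\label{second}
\|\bar R(q+c+\xi)-\bar R(q+c)-\bar R(q+\xi)+\bar R(q)\|\le|c|_1|\xi|_1 .
\end{equation}

The arm carries a calibrated three-joint wrist that can produce any rotation $H$, so the tool orientation is $R(q)H$. The objective is to hold the tool at $I$ while the arm follows a given path. As in \cite{Wang}, the numbers of task coordinates and joints are equal. The task Jacobian is block triangular and is nonsingular whenever the wrist is, whatever the geometry of the arm.

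A \emph{task} is a sequence of postures $q_{d,1},\dots,q_{d,T}$ that starts with a pause of $n+1$ samples at some $q^0$. At sample $k$ the controller chooses $\Delta q_k=q_k-q_{d,k}$ and the wrist angles, and the joint servo executes them exactly. Thus we study the separated kinematic loop with a perfect dynamic loop. The sensor then reports the tool orientation. Since $H_k$ is known, we describe its report by a matrix $S_k$, with entries of $O(\log(1/\delta))$ binary digits, such that
\begin{equation}\label{sensor}
\|S_k-R(q_k)\|\le\delta\le1/2 .
\end{equation}
The orientation error and the tracking cost are
\begin{equation}
e_k=\|R(q_k)H_k-I\|,\qquad {\cal E}=\sum_{k=1}^T\left(e_k^2+|\Delta q_k|^2\right).
\end{equation}

The \emph{nonadaptive controller} takes $\Delta q_k=0$ and $H_k=\bar R^T(q_{d,k})$. We denote by $\rho$ an upper bound on its errors $e_k$, so its cost may be as large as $T\rho^2$. A nonzero $\Delta q_k$ is called \emph{probing}. The inverse Jacobian reference velocity of \cite{CLS,Wang} does not probe, because the rows of the Jacobian that correspond to the posture are known.

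A controller is \emph{efficient} if its commands are computed causally by a Boolean circuit, possibly randomized, of size polynomial in $n$, $T$ and $\log(1/\delta)$. The circuit may depend arbitrarily on the nominal geometry, on $r$ and $\delta$, and on the entire task. This includes every polynomial-time algorithm, whatever its model or adaptation law.

\section{Adaptive Control}

In this section the true geometry is arbitrary, and $\rho$ is not known to the controller. Both controllers form a prediction $P_k$ of $S_k$ and convert it to a wrist command in the same way. Let $\varrho_k$ be the largest value of $\|S_j-\bar R(q_{d,j})\|_{\max}$ over the earlier samples at which a prediction was made, or zero if there are none. Clip each entry of $P_k$ to within $\varrho_k$ of the corresponding entry of $\bar R(q_{d,k})$, and call the result $P'_k$. Take $\Delta q_k=0$, and let $H_k^T$ be a rotation whose Frobenius distance from $P'_k$ is minimal up to $\delta$. We call sample $k$ a \emph{mistake} if $\|P_k-S_k\|_{\max}>5\delta$.

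\emph{Lemma 1:} If there are at most $M$ mistakes, then the samples controlled in this way contribute $O\big((M+1)\rho^2+T\delta^2\big)$ to $\cal E$.

\emph{Proof:} The sequence $\varrho_k$ is nondecreasing and at most $\rho+\delta$. Therefore $\|P'_k-S_k\|_{\max}\le2(\rho+\delta)$ always, and $\sum_k(\varrho_{k+1}-\varrho_k)^2\le(\rho+\delta)^2$. Clipping is nonexpansive and would move the entries of $S_k$ by at most $\varrho_{k+1}-\varrho_k$. At a sample that is not a mistake, this gives
\[
\|P'_k-S_k\|_{\max}\le5\delta+\varrho_{k+1}-\varrho_k .
\]
Since $R(q_k)$ is a rotation, the choice of $H_k$ gives $e_k=O(\|P'_k-S_k\|_{\max}+\delta)$. Squaring and summing proves the claim. \pend

\subsection{Adaptive Controller I}

The first controller uses the halving principle \cite{Littlestone}. In (\ref{poe}), restrict each axis to a $\delta/(4n)$-net of the sphere and $R(q^0)$ to a $\delta/2$-net of $SO(3)$. This gives at most $(Cn/\delta)^{2n+3}$ candidate arms, with $C$ an absolute constant. Discard a candidate once one of its entries differs from a measurement by more than $2\delta$. Let $P_k$ be the entrywise median of the orientations of the remaining candidates at $q_{d,k}$.

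\emph{Theorem 1:} For every revolute arm, every task and every sensor satisfying (\ref{sensor}), Controller I does not probe and ensures
\begin{equation}\label{ideal}
{\cal E}=O\big(n\log(n/\delta)\,\rho^2+T\delta^2\big).
\end{equation}

\emph{Proof:} By Property 1, some candidate is within $\delta$ of $R$ at every posture, and it is never discarded. At a mistake, the median of some entry is more than $2\delta$ from the measured value, so at least half of the candidates are discarded. Hence $M\le(2n+3)\log_2(Cn/\delta)$, and Lemma 1 applies. \pend

\subsection{Adaptive Controller II}

The second controller combines joint-by-joint calibration \cite{MRD}, at a very small amplitude, with the use of the ellipsoid method as a predictor \cite{MT}. Fix an integer $D\ge2$, and suppose that
\begin{equation}\label{amp}
\epsilon=16n\delta^{1-1/D}\le1 .
\end{equation}
During the initial pause, use the nonadaptive wrist command. Take $q_1=q^0$, and at sample $j+1$ displace only joint $j$, by $\epsilon$. The matrix $S_{j+1}S_1^T$ is within $3\delta$ of $\Rot(u_j,\epsilon)$, whose skew-symmetric part is $\sin\epsilon\,[u_j]$. Normalizing the corresponding vector gives a unit vector $\hat u_j$ with
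\[
|\hat u_j-u_j|\le6\delta/\sin\epsilon\le8\delta/\epsilon .
\]

Write the $j$th factor of (\ref{poe}) as $\Rot(\hat u_j,\phi_j)+\Delta_j$, where $\phi_j=q_j-q_j^0$. By Property 1,
\[
\Delta_j=\sin\phi_j\,B_j+(1-\cos\phi_j)B'_j,\qquad\|\Delta_j\|\le\delta^{1/D}/n,
\]
where $B_j$ and $B'_j$ are unknown constant matrices of norm at most $2$. Expand the product. The terms with at least $D$ factors $\Delta_j$ have total norm at most $\sum_{l\ge D}\delta^{l/D}/l!\le\delta$. Omit these terms and replace $R(q^0)$ by $S_1$. The result is a model $Y(q)a$ with known $Y$, linear in a vector $a\in\mathbb R^p$ that consists of $1$ and products of entries of the $B_j,B'_j$. We have
\begin{equation}\label{lin}
\|R(q)-Y(q)a\|\le3\delta\quad\text{for all }q,\qquad p=O(n^{D-1}),
\end{equation}
with room for rounding $Y$. The entries of $Y$ and $a$ are bounded by a constant $C_D$.

Starting from the ball of radius $C_D\sqrt p+1$, maintain an ellipsoid with center $\hat a$, and predict $P_k=Y(q_{d,k})\hat a$. After a mistake, cut the ellipsoid through its center using an offending entry, keeping the side on which that residual initially decreases in magnitude. The ellipsoid method encloses this half in an ellipsoid whose volume is at most $e^{-1/(5p)}$ times the previous one, and polynomially many such steps require only polynomially many digits \cite[Sec.~3.2]{GLS}.

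\emph{Theorem 2:} Suppose that (\ref{amp}) holds. For every revolute arm, every task and every sensor satisfying (\ref{sensor}), Controller II is efficient, probes only at $n$ samples with amplitude $\epsilon$, and ensures
\begin{equation}
{\cal E}=O\big(n^{2D-2}\log(n/\delta)\,\rho^2+n\epsilon^2+T\delta^2\big),
\end{equation}
where the implied constant depends only on $D$.

\emph{Proof:} By (\ref{sensor}) and (\ref{lin}), every point within $\delta/(C_D\sqrt p)$ of $a$ predicts all measured entries to within $5\delta$. No cut removes any part of this ball. Comparing volumes gives $M=O(p^2\log(p/\delta))$, and Lemma 1 bounds the cost after the pause. During the pause, $e_k\le\rho+\epsilon$ and $|\Delta q_k|\le\epsilon$, which adds $O(n\rho^2+n\epsilon^2)$. \pend

\section{Performance of Efficient Controllers}

We now show that the guarantee of Controller I cannot be combined with the efficiency of Controller II. By a \emph{formula of depth $d$} we mean a complete binary tree of NAND gates of depth $d$ whose leaves are variables, negated variables or constants. Any Boolean formula with two-input gates can be put in this form with a constant-factor increase in depth.

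\emph{Assumption 1:} There is a constant $d_0>0$ with the following property. For each integer $\nu\ge1$ and all large $m$, there are a distribution of keys $\kappa\in\{0,1\}^m$ and formulas $\Phi_1,\dots,\Phi_{m^\nu}$ of depth $\lceil d_0\log_2m\rceil$ such that the string $(\Phi_j(\kappa))_j$ is pseudorandom. That is, for every sequence of polynomial-size circuits, the probabilities of accepting this string and of accepting a uniformly random string differ by $o(1)$ as $m\to\infty$.

\emph{Remark 1:} Assumption 1 holds if there are pseudorandom functions computed by formulas of logarithmic depth. Let $\kappa$ specify, by indicator bits, the label of each leaf of such a formula, and let $\Phi_j(\kappa)$ be its value on the $j$th input. For fixed $j$ each leaf is an OR of key bits, so the depth remains logarithmic. Naor and Reingold \cite{NR} constructed such functions from the hardness of factoring Blum integers, and also from the decisional Diffie--Hellman assumption, where hardness is understood against polynomial-size circuits.

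\subsection{Realization of Formulas by a Manipulator}

We first show that a long arm can imitate any shorter chain of rotations.

\emph{Lemma 2:} For each $\chi\in(0,\pi/2]$ there is an integer $b$ with the following property. If all twist angles lie in $[\chi,\pi-\chi]$ and $n\ge(b+1)(l+1)$, then for any unit vectors $w_1,\dots,w_l$ one can lock all but $l$ joints so that
\[
\bar R=\Rot(w_1,\phi_1)\cdots\Rot(w_l,\phi_l),
\]
where $\phi_1,\dots,\phi_l$ are the angles of the unlocked joints.

\emph{Proof:} For three consecutive joints, the middle angle can be chosen so that the determinant of the three axes is at least $\sin^2\chi$ in magnitude. By the inverse function theorem and the bound on second derivatives, these joints reach a geodesic ball in $SO(3)$ whose radius depends only on $\chi$. The metric is bi-invariant, so the product of two balls is a ball whose radius is the sum of the radii. Hence some number $b=b(\chi)$ of consecutive joints reach all of $SO(3)$.

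Place at least $b$ locked joints before, between and after the unlocked ones. Write $\Rot(w_i,\phi)=U_iZ(\phi)U_i^T$, and set the locked blocks to $U_1,U_1^TU_2,\dots,U_{l-1}^TU_l,U_l^T$. \pend

Next choose an integer $L\ge1$ and an angle $r'>0$ with $\vartheta_0=2Lr'\le\pi$. Define $\vartheta_j\in(0,\pi]$ by
\begin{equation}\label{rec}
\sin(\vartheta_{j+1}/4)=\sin^2(\vartheta_j/2)/\sqrt2 .
\end{equation}
If $\vartheta_0=\pi$, then all $\vartheta_j$ equal $\pi$. In general $\vartheta_{j+1}\ge2\sqrt2\,\vartheta_j^2/\pi^2\ge\vartheta_j^2/4$, and so
\begin{equation}\label{angle}
\vartheta_d\ge4(\vartheta_0/4)^{2^d}.
\end{equation}
A \emph{layer} is the list consisting of $2L$ copies of $Z(r'\kappa_i)$ for each $i=1,\dots,m$. A \emph{word of depth $d$} is the product of the factors of $4^d$ successive layers, with a rotation inserted before each factor and after the last. The inserted rotations must not depend on $\kappa$.

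\emph{Lemma 3:} For every formula $\Phi$ of depth $d$, there is a word of depth $d$ that equals $Z(\vartheta_d\Phi(\kappa))$ for all $\kappa\in\{0,1\}^m$.

\emph{Proof:} Conjugation by $X(\pi)$ reverses the angle of a factor $Z(\cdot)$. In one layer we can therefore cancel the copies of every variable in pairs, or do so for all variables except $\kappa_i$ and obtain $Z(\pm\vartheta_0\kappa_i)$. Multiplying by $Z(\vartheta_0)$ when necessary gives every possible leaf. This proves the case $d=0$.

Let $\Phi=1-\Phi'\Phi''$, where $\Phi'$ and $\Phi''$ have depth $d$. Let $U$ and $V$ be rotations by $\vartheta_d$ about two axes at an angle $\pi/4$. By induction and conjugation, $U^{\pm\Phi'}$ and $V^{\pm\Phi''}$ are words of depth $d$. Hence
\[
U^{\Phi'}V^{\Phi''}U^{-\Phi'}V^{-\Phi''}=(UVU^{-1}V^{-1})^{\Phi'\Phi''}
\]
is a word of depth $d+1$. The unit quaternions $\mathsf u,\mathsf v$ of $U,V$ satisfy
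\[
|\mathsf u\mathsf v\mathsf u^{-1}\mathsf v^{-1}-1|=|\mathsf u\mathsf v-\mathsf v\mathsf u|=2\sin^2(\vartheta_d/2)\sin(\pi/4).
\]
A unit quaternion with rotation angle $\vartheta$ is at distance $2\sin(\vartheta/4)$ from $1$, so the commutator has angle $\vartheta_{d+1}$ by (\ref{rec}). Conjugate the word to $Z(-\vartheta_{d+1}\Phi'\Phi'')$ and multiply it by $Z(\vartheta_{d+1})$. \pend

\subsection{Lower Bound on the Tracking Error}

The following theorem is the main result.

\emph{Theorem 3:} Suppose that Assumption 1 holds. Fix $\chi\in(0,\pi/2]$, $v\in(0,1]$ and an integer $\nu\ge1$, and let $K=n^\nu$. For each $n$, take any nominal arm with twist angles in $[\chi,\pi-\chi]$ and any tolerance $r\in(0,1]$ with $\log(1/r)=O(\log n)$. Then, for all large $n$, there are a task, a distribution of offsets satisfying (\ref{offset}), and a number $\rho\ge2^{-\sqrt n}$ with the following properties.
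\begin{enumerate}
\item The task has $T=O(K)$ samples, of which $K$ are marked, and no joint moves by more than $v$ per sample.
\item The nonadaptive controller has error at most $\rho$ at the marked samples and zero elsewhere. If $r\ge n^{-1/2}$, then $\rho=2\sin v$.
\item For $2^{-n}\le\delta\le\rho/4$, there is a sensor satisfying (\ref{sensor}) such that every efficient controller, with probability $1-o(1)$, either has
\begin{equation}\label{probe}
|\Delta q_k|>\frac{\delta}{2n^2r}
\end{equation}
at some sample, or has $e_k\ge\rho/4$ at more than $K/3$ marked samples.
\end{enumerate}

\emph{Proof:} We first choose the parameters. Let $m=\lfloor n^{1/(8d_0+4)}\rfloor$ and $d=\lceil d_0\log_2m\rceil$, so that $m4^d\le4n^{1/4}$. Since $K$ is polynomial in $m$, Assumption 1 supplies a distribution of keys and formulas $\Phi_1,\dots,\Phi_K$ of depth $d$ with pseudorandom values. If $r\ge n^{-1/2}$, take $L=\lceil\pi/(2r)\rceil$ and $r'=\pi/(2L)$. Otherwise take $L=1$ and $r'=r$. In both cases $r'\le r$, and a word of depth $d$ has $2Lm4^d=O(n^{3/4})$ factors that depend on the key.

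We next assign the joints. Represent each factor $Z(r'\kappa_i)$ by a joint with command zero and offset $r'\kappa_i$. Represent each inserted rotation by three joints without offsets, using Euler angles. Call the product of these joint rotations $W$. Follow them by a middle joint $X(\phi)$ without offset, and then by the same axes in reverse order, with all commands and offsets negated. This chain has $O(n^{3/4})$ joints, so Lemma 2 realizes it on the given arm for large $n$. The locked joints receive zero offsets. At every posture of this form,
\begin{equation}\label{fold}
R(q)=WX(\phi)W^{-1}.
\end{equation}
The offsets depend only on $\kappa$, and the commands can select any word of depth $d$.

The task begins with a pause at $\phi=0$ and then repeats the following for $j=1,\dots,K$. Keeping $\phi=0$, move the Euler angles and their negated copies linearly, in $\lceil2\pi/v\rceil$ samples, to the values that Lemma 3 gives for $\Phi_j$. Then set $\phi=v$ for one sample, which is marked, and return to $\phi=0$. This proves 1).

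By (\ref{fold}), $R(q_{d,k})=I$ at every unmarked sample, for every key. At the $j$th marked sample, $R(q_{d,k})=R_{\Phi_j(\kappa)}$, where
\[
R_0=X(v),\qquad R_1=Z(\vartheta_d)X(v)Z(-\vartheta_d).
\]
Put $\rho=\|R_0-R_1\|$. If $r\ge n^{-1/2}$, then $\vartheta_d=\pi$ and $\rho=2\sin v$. Otherwise, taking skew-symmetric parts gives $\rho\ge2\sin v\sin(\vartheta_d/2)$. Since $2^d\le2n^{1/8}$, (\ref{angle}) gives $\log(1/\rho)=O(n^{1/8}\log n)$, so $\rho\ge2^{-\sqrt n}$ for large $n$. The nominal arm is the case $\kappa=0$ of the same construction, which proves 2).

We now define the sensor. Until (\ref{probe}) first occurs, it reports
\begin{equation}\label{sim}
R(q_{d,k})+\bar R(q_k)-\bar R(q_{d,k}),
\end{equation}
evaluated to accuracy $\delta/2$ by a fixed polynomial-size circuit. The only inputs of this circuit are $\Delta q_k$ and, at the $j$th marked sample, the bit $\Phi_j(\kappa)$. By (\ref{second}), the matrix (\ref{sim}) differs from $R(q_k)$ by at most
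\[
|c|_1|\Delta q_k|_1\le n^2r|\Delta q_k|\le\delta/2 .
\]
From the first occurrence of (\ref{probe}) onward, the sensor reports the true orientation, rounded. Thus (\ref{sensor}) always holds.

Finally, given an efficient controller, we construct a polynomial-size test for a string $s\in\{0,1\}^K$. The test runs the controller and the sensor circuit with $s_j$ in place of $\Phi_j(\kappa)$, and rejects if (\ref{probe}) occurs. At the $j$th marked sample, before reading $s_j$, it computes the two numbers
\[
\|R_i+\bar R(q_k)-\bar R(q_{d,k})-H_k^T\|,\qquad i=0,1,
\]
to accuracy $\rho/10$, and guesses that $s_j$ is the index of the smaller. It accepts if at least $2K/3$ guesses are correct.

If $s$ is uniform, each bit is independent of its guess and of the past. By Hoeffding's inequality the test accepts with probability at most $e^{-K/18}$. Assumption 1 then shows that it accepts with probability $o(1)$ when $s_j=\Phi_j(\kappa)$. (Any random bits of the controller can be fixed by averaging.)

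In the latter case the test reproduces the closed loop exactly until (\ref{probe}) occurs. If $e_k<\rho/4$ at a marked sample, then the number with the correct index is less than $\rho/4+\delta/2\le3\rho/8$. The other exceeds $5\rho/8$ by the triangle inequality, so the guess is correct. The test therefore accepts whenever both alternatives in 3) fail. That event has probability $o(1)$. \pend

Since probing contributes to the tracking cost, the two alternatives can be combined into a bound that places no restriction on the controller's motions.

\emph{Corollary 1:} In Theorem 3, take $r=1/(8n^2K)$ and $\delta=\rho/(4\sqrt K)$. On the resulting task, with the same offsets and sensor,
\begin{align*}
{\cal E}&\le n^\nu\rho^2&&\text{for the nonadaptive controller},\\
{\cal E}&\ge n^\nu\rho^2/48&&\text{for every efficient controller, with probability }1-o(1),\\
{\cal E}&=O(n^2\rho^2)&&\text{for Controller I}.
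\end{align*}

\emph{Proof:} The first bound is property 2). The threshold in (\ref{probe}) equals $\sqrt K\rho$, so exceeding it costs more than $K\rho^2$. The other alternative costs at least $(K/3)(\rho/4)^2$. The last bound follows from Theorem 1, because $\log(n/\delta)=O(n)$ and $T\delta^2=O(\rho^2)$. \pend

\emph{Remark 2:} Since $\nu$ is arbitrary, no efficient controller satisfies (\ref{ideal}) under Assumption 1, even if $n\log(n/\delta)$ is replaced by any polynomial in $n$ and $\log(1/\delta)$. Singularities play no part in this. Along the task, $R(q_{d,k})$ stays within an angle $v$ of $I$, so the required wrist motion can be nonsingular throughout.

\emph{Remark 3:} Corollary 1 is a statement about relative performance, and its $\rho$ is very small. Theorem 3 also gives errors of fixed size. Fix any tolerance $r>0$, and take $\nu\ge3$ and $\delta=1/K$. An efficient controller that does not probe then has error at least $(\sin v)/2$ at a third of the marked samples, so ${\cal E}=\Omega(K)$ with probability $1-o(1)$. For such a controller, the sensor (\ref{sim}) is exact apart from rounding. Controller II with $D=2$ has ${\cal E}=O(n^2\log n)$ on the same task, using probes of amplitude only $16n/\sqrt K$.

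\section{Gradient-Type Adaptation Laws}

Theorem 3 is conditional and asymptotic in $n$. For continuous-time adaptation laws of the form used in \cite{Wang}, we can give a bound that is neither.

Mount the arm on a straight rail with known displacement $y$. Let $\varphi(q)$ be the nominal coordinate of the tool point along the rail, relative to the base. With uncertain offsets $c$ and an uncertain common scale $\lambda$ of the link lengths, the measured task coordinate is $x=y+\lambda\varphi(q+c)$. The objective is $x\to0$ while $q(t)$ follows a prescribed path in an open connected set $Q$, which may be arbitrarily small. Consider the inverse Jacobian command and adaptation law
\begin{equation}\label{grad}
\dot y=-\alpha x-\hat J(q,\hat a)\dot q,\qquad\dot{\hat a}=G(q,\hat a)\dot q\,(x+\mu\dot x),
\end{equation}
with $x(0)=0$, $\hat a(0)=a_0\in\mathbb R^N$, $\alpha>0$ and $\mu\ge0$. The maps $\hat J$ and $G$, with values in $\mathbb R^{1\times n}$ and $\mathbb R^{N\times n}$, are arbitrary $C^1$ functions. They may come from a linear model, a physical model or a neural network. We call the law \emph{nonredundant} if the rows of $G(\cdot,a_0)$ are linearly independent functions on $Q$. The error equation is
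\begin{equation}\label{err}
\dot x=-\alpha x+\tilde J(q,\hat a)\dot q,\qquad\tilde J(q,\hat a)=\lambda\nabla\varphi(q+c)-\hat J(q,\hat a),
\end{equation}
where gradients are row vectors. For two row vectors, $\xi\wedge\xi'$ denotes the list of their $2\times2$ minors.

\emph{Theorem 4:} Let $n\ge2$. Suppose that no two consecutive axes are parallel, that the rail is not parallel to the first axis, and that the tool point is off the last axis. If the law (\ref{grad}) is nonredundant and $N<2^n$, then for almost every $(\lambda,c)$ there is a smooth path in $Q$, with all derivatives bounded, along which $x$ does not converge to zero.

\emph{Proof:} Write $G(q)$ and $\tilde J(q)$ for the values at $a_0$. Call $(\lambda,c)$ \emph{exceptional} if some $\psi\ne0$ satisfies
\begin{equation}\label{exc}
\psi^TG(q)\wedge\tilde J(q)=0\qquad\text{for all }q\in Q .
\end{equation}

We first construct the path when $(\lambda,c)$ is not exceptional. For a smooth loop $\gamma:[0,1]\to Q$ that equals $q(0)$ near both endpoints, put
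\[
F_\gamma=\int_0^1\big(G(\gamma)\gamma'\big)\big(\tilde J(\gamma)\gamma'\big)\,ds .
\]
Given $\psi\ne0$, the rows $\psi^TG(q)$ and $\tilde J(q)$ are independent at some $q$. Hence $(\psi^TGu)(\tilde Ju)<0$ near that point for some $u$. A loop that travels there, oscillates sufficiently many times along $u$, and returns has $\psi^TF_\gamma<0$. By compactness of the unit sphere, there are finitely many loops, each with $F_\gamma\ne0$, and a constant $c_1>0$ such that $\min_\gamma\psi^TF_\gamma\le-c_1|\psi|$ for all $\psi$.

Run one of these loops slowly, $q(t)=\gamma(\eta t)$, starting with $|\hat a-a_0|\le\sqrt\eta$ and $|x|\le C_1\eta$. Here $\alpha C_1$ bounds $|\tilde J(\gamma,\hat a)\gamma'|$ over these loops and $|\hat a-a_0|\le1$. By (\ref{grad}) and (\ref{err}), the bound on $x$ persists and $\dot{\hat a}=O(\eta^2)$, so $\hat a$ changes by $O(\eta)$ during the loop. The difference $\tilde x=x-\eta\tilde J(\gamma,\hat a)\gamma'/\alpha$ satisfies
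\[
\dot{\tilde x}=-\alpha\tilde x+O(\eta^2),\qquad\dot x=-\alpha\tilde x .
\]
Thus $\tilde x=O(\eta e^{-\alpha t}+\eta^2)$, and the total change of $\hat a$ is $(\eta/\alpha)[F_\gamma+O(\sqrt\eta)]$.

At the start of each loop, let $\psi=\hat a-a_0$, and choose the loop that minimizes $\psi^TF_\gamma$. For small $\eta$, the value $\psi^+$ at its end satisfies
\[
|\psi^+|^2\le|\psi|^2-(c_1\eta/\alpha)|\psi|+O(\eta^2).
\]
Either $|\psi^+|\le|\psi|$ or $|\psi^+|=O(\eta)$, so $|\psi^+|\le\sqrt\eta$. The construction can therefore continue forever with one fixed $\eta$. Each loop has an interior point where $\tilde J(\gamma)\gamma'\ne0$. There $|x|\ge c_2\eta$, with a constant $c_2>0$, when $\eta$ is small. Hence $x$ does not converge to zero.

It remains to show that $N\ge2^n$ if the exceptional set has positive measure. The function $\varphi$ is a trigonometric polynomial with frequencies in $\{-1,0,1\}^n$. The coefficient of $e^{\pm i\phi}$ in $Z(\phi)$ is a rank-one projector $\zeta_\pm\zeta_\pm^*$, with $\zeta_\pm=(1,\mp i,0)^T/\sqrt2$. For $\sigma\in\{-1,1\}^n$, the coefficient of $e^{i\sigma\cdot q}$ in $\varphi$ is therefore
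\[
(h^TA_0\zeta_{\sigma_1})\prod_{j=1}^{n-1}(\zeta_{\sigma_j}^*A_j\zeta_{\sigma_{j+1}})\,(\zeta_{\sigma_n}^*\ell),
\]
where $h$ is the rail direction and $\ell$ is the tool point in the frame of the last joint. Each middle factor has modulus $(1\pm\cos\chi_j)/2$, where $\chi_j$ is a twist angle. By the hypotheses, all these $2^n$ coefficients are nonzero.

Condition (\ref{exc}) is a linear system in $\psi$. Its $N\times N$ minors are analytic in $(\lambda,c)$ and vanish on a set of positive measure, so they vanish identically. Their coefficients of $\lambda^N$ are the minors of the system
\[
\psi^TG(q)\wedge\nabla\varphi(q+c)=0,\qquad q\in Q .
\]
This system thus has rank less than $N$ over the fraction field of the complex trigonometric polynomials in $c$. Clearing denominators gives a nonzero trigonometric polynomial solution $\psi(c)$. Let $\Psi$ be the complex span of its entries, so that $\dim\Psi\le N$.

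By nonredundancy and continuity, $\psi(\cdot)^TG(q)$ is a nonzero element of $\Psi^n$ for all $q$ in some open set. For those $q$ the linear map
\[
\Psi^n\ni\omega\mapsto\omega(\cdot)\wedge\nabla\varphi(q+\cdot)
\]
is not injective. Its minors are entire functions of $q$, so it is not injective for any $q\in\mathbb C^n$. Equivalently, for every complex $q$ there is a nonzero $\omega\in\Psi^n$ with $\omega(c-q)\wedge\nabla\varphi(c)\equiv0$.

Choose $w\in\mathbb R^n$ with positive, rationally independent entries. By Gaussian elimination, $\Psi$ has a basis $f_l$ whose leading frequencies $k_l$, those maximizing $k\cdot w$, are distinct and have coefficient one. As $t\to\infty$,
\[
e^{-tk_l\cdot w}f_l(c-itw)\to e^{ik_l\cdot c}.
\]
Take $q=itw$, express $\omega(c-q)$ in this rescaled basis, and normalize its coefficients. A convergent subsequence gives
\begin{equation}\label{sparse}
\omega_*(c)=\sum_l\beta_le^{ik_l\cdot c}\not\equiv0,\qquad\omega_*\wedge\nabla\varphi\equiv0,
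\end{equation}
with at most $N$ nonzero vectors $\beta_l$.

For $\sigma\in\{-1,1\}^n$, let $l(\sigma)$ index the frequency of $\omega_*$ that maximizes $\sum_jk_j\sigma_jw_j$. The frequency of $\nabla\varphi$ that maximizes this sum is $\sigma$, and its coefficient is a nonzero multiple of $\sigma$. The leading term of the identity in (\ref{sparse}) therefore gives $\beta_{l(\sigma)}\wedge\sigma=0$. Hence $l(\sigma)=l(\sigma')$ implies $\sigma'=\pm\sigma$. If $l(\sigma)=l(-\sigma)$, then $\omega_*$ has a single frequency, whose coefficient is parallel to every sign vector. This is impossible for $n\ge2$. Thus $l(\cdot)$ is injective and $N\ge2^n$. \pend

\emph{Remark 4:} The linear model with all $3^n-1$ nonconstant Fourier terms gives convergence on every such path, by the usual Lyapunov argument \cite{CLS,Wang}. For a six-joint arm satisfying the hypotheses, seven physical parameters are uncertain, but the smallest convergent nonredundant law (\ref{grad}) has between 64 and 728 parameters. Smaller laws fail however tight the tolerances are.

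\emph{Remark 5:} Karchmer and Malach \cite{KM} obtained a related conclusion in statistical learning, by comparing distribution-free gradient descent with linear random-feature models. The use of leading terms to bound the complexity of all multiples of a polynomial follows \cite{FSTW}. Theorem 4 does not cover least-squares or memory-based laws, whose sampled polynomial-time versions fall under Theorem 3 for the orientation task.

\section{Conclusion and Discussion}

For the sampled orientation task considered here, an arm of unknown geometry can be controlled with a short transient and no excitation. Under a standard cryptographic assumption, this cannot be done in polynomial time, even with a perfect joint servo and only encoder offsets unknown. Small probing motions make the problem tractable, but their cost can be as large as that of not adapting. For nonredundant gradient-type laws on the rail task, exponential overparameterization is necessary without any complexity assumption.

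The lower bounds concern worst cases. Theorem 3 uses long arms, correlated offsets, specially chosen tasks and, against controllers that probe, worst-case sensor errors. It remains open whether efficient adaptation without probing is possible on arbitrary paths when the offsets are independent and random, and what changes on a general arm when the tool position is also measured.

\end{document}
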